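# THE FASTEST $L^1$ RATE OF GOOD'S PENALIZED LIKELIHOOD DENSITY ESTIMATOR IS $n^{-3/7}$

Claude

*Autonomous unpublished manuscript*

We determine how small the $L^1$ error of the maximum penalized likelihood estimator with Good's first roughness penalty can be, for iid observations from a fixed density on the line and the best sample dependent smoothing parameter. For every density, $n^{3/7}$ times this error converges almost surely to a limit in $[\Gamma_*,\infty]$. The constant $\Gamma_*$ is expressed through a boundary value problem and lies between 1.09 and 1.41. It is attained by the raised cosine density and, up to location and scale, by no other. An error $o(n^{-2/5})$ is possible only for mixtures of nonoverlapping raised cosines of equal width. It is possible for no density if the estimator is not normalized to integrate to one.

*AMS subject classification.* 62G07.
*Key words and phrases.* Density estimation, roughness penalization, universal lower bound, saturation, raised cosine.

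## 1. Introduction

Our subject is the best that a maximum penalized likelihood density estimator can ever do. For kernel estimators there is a classical answer. Devroye and Penrod (1984) showed that if the kernel is a bounded, even pdf with compact support, then the expected $L^1$ error is at least $(0.6+o(1))\,n^{-2/5}$, whatever the density and the window width. One would expect the estimator of Good (1971) to obey a similar bound, since it is squeezed between multiples of two nonnegative kernel estimators. We show that it does not. There is a universal lower bound, but its exponent is $3/7$, and it is attained.

Let $X_1,\dots,X_n$ be iid real random variables with distribution $F_o$ and density $f_o$, and let $F_n$ be their empirical distribution. The estimator of Good (1971) and Good and Gaskins (1971) solves

$$
\begin{aligned}&\text{minimize}\quad -\int_{\mathbb R}\log f\,dF_n+\alpha\,\|(f^{1/2})'\|_2^2\\ &\text{subject to}\quad f\text{ is a pdf.}\end{aligned}\tag{1.1}
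$$

Existence and uniqueness are due to de Montricher, Tapia and Thompson (1975), and Klonias (1982) obtained rates of convergence. The work closest to ours is Eggermont and LaRiccia (1999). They removed the constraint on the integral and studied

$$
\begin{aligned}&\text{minimize}\quad -2\int_{\mathbb R}\log u\,dF_n+\|u\|_2^2+h^2\|u'\|_2^2\\ &\text{subject to}\quad u\ge0.\end{aligned}\tag{1.2}
$$

With $u_{nh}$ the solution of (1.2), put

$$
f_{nh}=(u_{nh})^2,\qquad m_{nh}=\|f_{nh}\|_1,\qquad \varphi_{nh}=f_{nh}/m_{nh}.\tag{1.3}
$$

Restricting (1.2) to the sphere $\|u\|_2^2=m_{nh}$ shows that $\varphi_{nh}$ solves (1.1) with $\alpha=h^2m_{nh}$. We shall see that $m_{nh}$ lies in $[\frac12,1]$ and is continuous in $h$. Hence the $\varphi_{nh}$, $h>0$, are exactly Good's original estimators.

Eggermont and LaRiccia compared $f_{nh}$ pointwise with kernel estimators. They deduced the almost sure $L^1$ rate $\mathcal O(n^{-2/5})$ for densities with integrable second derivative, finite Fisher information and a moment of order greater than 1. They regarded the normalization in (1.3) as a minor matter. They did apply it in their simulations, where $\varphi_{nh}$ turned out to be markedly better than the comparison with kernel estimators suggests.

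The normalization is in fact what allows their rate to be improved. Let $w=(f_o)^{1/2}$. For smooth $w$ the bias of $f_{nh}$ is about $h^2ww''$, whereas that of $\varphi_{nh}$ is about $h^2b$, with

$$
b=w\,\big(w''+\|w'\|_2^2\,w\big).\tag{1.4}
$$

The first expression cannot vanish identically. The second does when $w$ is one arch of a sine curve. Then $f_o$ is the raised cosine, familiar as the density of least Fisher information on an interval; see Huber (1974) and Bickel (1981). A bias of order $h^3$ remains, coming from the two ends of the arch, and balancing it against $(nh)^{-1/2}$ suggests the rate $n^{-3/7}$. We prove this, with the exact constant. The harder part is to show that no density does better, with nothing assumed about smoothness or tails and with $h$ allowed to depend on both the sample and $f_o$.

These are statements about fixed densities, not minimax statements; see Brown, Low and Zhao (1997) on the difference. Of course, higher order kernels beat $n^{-2/5}$ for smooth densities, and Terrell and Scott (1980) and Abramson (1982) designed nonnegative estimators with reduced bias. What we find is that Good's unmodified estimator does so too, on an exceptional family only, and that the possible gain has an exact limit. We know of no earlier universal lower bound for this estimator.

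## 2. The main results

We use the two-sided exponential kernels and the constant

$$
S_h(x)=(2h)^{-1}e^{-|x|/h},\qquad K_h=S_{h/\sqrt2},\qquad \sigma=\|K_1\|_2=2^{-3/4}.\tag{2.1}
$$

Throughout, $w=(f_o)^{1/2}$. With $\xi$ a standard normal variable, define

$$
\Psi(s,g)=\int_{\mathbb R}\mathbb E\,|s\,w(x)\,\xi+g(x)|\,dx,\qquad s>0,\ g\in L^1(\mathbb R).\tag{2.2}
$$

The raised cosine density is

$$
f_*(x)=(2/\pi)\sin^2x,\qquad 0<x<\pi,\tag{2.3}
$$

and $f_*(x)=0$ elsewhere. We call $f_o$ a *cosine train* if, after a change of scale,

$$
f_o(x)=\sum_jp_j\,f_*(x-a_j)\quad\text{a.e.}\tag{2.4}
$$

Here the sum is finite or countable, $p_j>0$, $\sum p_j=1$, and the intervals $(a_j,a_j+\pi)$ are disjoint. Rescaling the data and $h$ together does not affect $L^1$ errors, so we always take a cosine train in the form (2.4).

The ends of the arches are described by the following problem. For $r,s\ge0$, not both zero, let $W(t)=r|t|$ for $t<0$ and $W(t)=st$ for $t\ge0$, and consider

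$$
-Z''+Z+\frac{WZ}{W+Z}=(r+s)\,\delta_0,\qquad Z\ge0,\qquad Z(\pm\infty)=0,\tag{2.5}
$$

with $0/0=0$. There is exactly one solution (Section 6). We set $\beta(r,s)=\int_{\mathbb R}(2W+Z)Z$, which is symmetric and homogeneous of degree two. For a cosine train with $\sum\sqrt{p_j}<\infty$, let $\mathcal A$ be the set of all the points $a_j$ and $a_j+\pi$, and define

$$
B=B(f_o)=\sum_{a\in\mathcal A}\beta\big(|w'(a-)|,|w'(a+)|\big),\tag{2.6}
$$

$$
\Gamma(f_o)=\min_{t>0}\big\{Bt^3+\Psi(\sigma t^{-1/2},\,Bt^3f_o)\big\}.\tag{2.7}
$$

Both are finite and positive. For all other densities put $\Gamma(f_o)=\infty$. Let $\Gamma_*=\Gamma(f_*)$.

Our main result is the following.

**THEOREM 2.8.** *For every pdf $f_o$,*

$$
\lim_{n\to\infty}n^{3/7}\inf_{h>0}\|\varphi_{nh}-f_o\|_1=_{\rm as}\Gamma(f_o)\ge\Gamma_*.
$$

*Equality $\Gamma(f_o)=\Gamma_*$ holds if and only if $f_o=f_*$ up to location and scale, and $1.09<\Gamma_*<1.41$. When $\Gamma(f_o)$ is finite, the limit is attained with $h=tn^{-1/7}$, where $t$ is a minimizer in (2.7).*

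The ratio of the best expected $L^1$ error of Good's estimator to that of any kernel estimator covered by the Devroye–Penrod bound is therefore $\mathcal O(n^{-1/35})$ at $f_*$. Outside the cosine trains, on the other hand, no amount of smoothness improves the rate $n^{-2/5}$.

**THEOREM 2.9.** *If the pdf $f_o$ is not a cosine train, then almost surely*

$$
\liminf_{n\to\infty}n^{2/5}\inf_{h>0}\|\varphi_{nh}-f_o\|_1>0.
$$

Without the normalization there are no exceptions.

**THEOREM 2.10.** *For every pdf $f_o$, almost surely*

$$
\liminf_{n\to\infty}n^{2/5}\inf_{h>0}\|f_{nh}-f_o\|_1>0.
$$

The proofs also identify the constant in Theorem 2.9 for smooth densities that satisfy the tail condition

$$
\sum_{j\in\mathbb Z}\ \sup_{j\le x\le j+1}w(x)<\infty.\tag{2.11}
$$

**THEOREM 2.12.** *If $w''\in L^2(\mathbb R)$ and (2.11) holds, then with $b$ as in (1.4),*

$$
\lim_{n\to\infty}n^{2/5}\inf_{h>0}\|\varphi_{nh}-f_o\|_1=_{\rm as}\inf_{t>0}\Psi(\sigma t^{-1/2},\,t^2b).
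$$

All four theorems also hold with $\inf_h\mathbb E\|\cdot\|_1$ in place of $\inf_h\|\cdot\|_1$. In Section 9 we use Theorem 2.12 to show that Good's estimator asymptotically beats the Epanechnikov kernel at the normal density.

## 3. The plan of the proof

We start from the Euler equation and the comparison with kernel estimators. Derivatives are taken in the sense of distributions, and $H^1$ is the usual Sobolev space on the line.

**THEOREM 3.1** [de Montricher, Tapia and Thompson (1975); Eggermont and LaRiccia (1999), Sections 3 and 4]. *Let $\mu\neq0$ be a finite nonnegative measure and $h>0$. There is a unique positive $u=u[\mu]\in H^1$ with*

$$
-h^2u''+u=\mu/u.\tag{3.2}
$$

*For $\mu=dF_n$ it is $u_{nh}$. It satisfies $h|u'|\le u$ and*

$$
u^2=K_h*\mu-h^2K_h*(u')^2,\tag{3.3}
$$

$$
\tfrac12S_{h/2}*\mu\le u^2\le K_h*\mu.\tag{3.4}
$$

For very heavy tails the variational definition of $u[\mu]$ used in these papers needs a small supplement, which we give in Section 4. Since $\mu/u$ is a positive measure and a bounded functional on $H^1$, every element of $H^1$ may be used as a test function in (3.2). If $\mu$ is a probability measure, integrating (3.3) and (3.4) and using $u(x)^2\le\int|uu'|$ gives

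$$
\|u\|_2^2+h^2\|u'\|_2^2=1,\qquad \tfrac12\le\|u\|_2^2\le1,\qquad u^2\le(2h)^{-1}.\tag{3.5}
$$

The large sample versions of (1.3) are $u_h=u[dF_o]$, $f_h=(u_h)^2$, $m_h=\|f_h\|_1$ and $\varphi_h=f_h/m_h$. We also write

$$
R_n(h)=\mathbb E\|\varphi_{nh}-f_o\|_1,\qquad R_n^-(h)=\mathbb E\|f_{nh}-f_o\|_1,
$$

$$
N_{nh}=K_h*(dF_n-dF_o),\qquad \rho_{nh}=f_{nh}-f_h-N_{nh}.
$$

The letter $c$ denotes absolute constants. Statements about deterministic sequences $h=h_n$ hold along subsequences as well, with the same proofs.

There are four steps. The first reduces everything to expected errors and deterministic $h$.

**THEOREM 3.6** (Concentration). (a) *For $n\ge2$ and $h>0$, changing one observation changes $f_{nh}$ by at most $2(2+\log n)/n$ in $L^1$.*

(b) *For every pdf $f_o$,*

$$
\sup_{n^{-3}\le h\le n}\big|\,\|\varphi_{nh}-f_o\|_1-R_n(h)\big|=_{\rm as}\mathcal O\big(n^{-1/2}(\log n)^{3/2}\big).
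$$

*For all large $n$, we have $\|\varphi_{nh}-f_o\|_1\ge1$ for every sample and every $h\notin[n^{-3},n]$. The same statements hold for $f_{nh}$ and $R^-_n$.*

The second step says that the random part of the estimator is, to first order, that of a kernel estimator.

**THEOREM 3.7** (Linearization). (a) *For every pdf $f_o$, every bounded interval $I$ and all $n$ and $h$,*

$$
\mathbb E\int_I|\rho_{nh}|\le c\,|I|\,(nh)^{-1}+c\,|I|^{1/2}(nh)^{-1/2}\,h\|u_h'\|_2.
$$

*Moreover, $h\|u_h'\|_2\to0$ as $h\to0$.*

(b) *Assume (2.11). There is a $G\in L^1(\mathbb R)$ with $(nh)^{1/2}\,\mathbb E|N_{nh}(x)|\le G(x)$ for all $x$, $n$ and $h\le\frac12$. If $h\to0$ and $nh\to\infty$, then*

$$
\mathbb E\|\varphi_{nh}-\varphi_h-N_{nh}\|_1=o\big((nh)^{-1/2}\big).
$$

The third step is deterministic.

**THEOREM 3.8** (The bias). (a) *Let $f_o$ be a cosine train with $\sum\sqrt{p_j}<\infty$. There are functions $d_h\ge0$, with integrals $B_h$, such that*

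$$
\varphi_h-f_o=\frac{h^3(d_h-B_hf_o)}{1+h^3B_h}.
$$

*As $h\to0$, we have $d_h\to0$ a.e. and $B_h\to B(f_o)$. Also $B(f_*)\le B(f_o)<\infty$.*

(b) *If $w''\in L^2(\mathbb R)$, then $h^{-2}(\varphi_h-f_o)\to b$ in $L^1$ as $h\to0$.*

The last step deals with arbitrary densities.

**THEOREM 3.9** (Lower bounds). *Let $f_o$ be any pdf, and let $h=h_n$ be deterministic.*

(a) *If $nh$ is bounded, then $\liminf R_n(h)>0$.*

(b) *If $nh\to\infty$ and $h(\log n)^2\to0$, then $\liminf\,(nh)^{1/2}R_n(h)\ge(2\pi)^{-1/2}\sigma\|w\|_1$, where $\|w\|_1=\infty$ is allowed.*

(c) *If $nh^5\to\infty$ and $R_n(h)=o(1\wedge h^2)$, then $f_o$ is a cosine train.*

*With $R_n^-$ in place of $R_n$, parts* (a) *and* (b) *remain true, and the hypotheses of* (c) *cannot both hold.*

## 4. Comparison and concentration

We first record a maximum principle: if $v\in H^1$ is positive and $-h^2v''+v\le\mu/v$, then $v\le u$ for every positive $H^1$ solution $u$ of (3.2). Indeed, for $\varepsilon>0$ the function $\psi=(v-u-\varepsilon)_+$ has compact support, and

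$$
\|\psi\|_2^2\le\int h^2(v-u)'\psi'+(v-u)\psi\le\int\psi\,(1/v-1/u)\,d\mu\le0.
$$

This gives uniqueness in Theorem 3.1 and shows that $u[\mu]$ increases with $\mu$.

It also covers measures for which the penalized likelihood is never finite. The solutions for the restrictions of $\mu$ to $[-k,k]$ increase with $k$ and are bounded in $H^1$. They therefore converge locally uniformly to a positive solution of (3.2) with $h|u'|\le u$. Then (3.3) and (3.4) follow, as in Eggermont and LaRiccia (1999), from

$$
-\tfrac12h^2(u^2)''+u^2=\mu-h^2(u')^2,\qquad -\tfrac14h^2(u^2)''+u^2\ge\tfrac12\mu.
$$

We shall also need

$$
u[p\mu]^2=p\,u[\mu]^2\quad(p>0),\qquad u[\mu_1+\mu_2]^2\ge u[\mu_1]^2+u[\mu_2]^2.\tag{4.1}
$$

The identity is clear. For the inequality, let $u_i=u[\mu_i]$ and $v^2=u_1^2+u_2^2$. By Cauchy–Schwarz, $(v')^2\le(u_1')^2+(u_2')^2$, so that $vv''\ge u_1u_1''+u_2u_2''$. Hence $v^2-h^2vv''\le\mu_1+\mu_2$, and the maximum principle applies.

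**PROOF OF THEOREM 3.6.** (a) Let $\mu=dF_n$ and $\mu_1=\mu-n^{-1}\delta_{X_1}$. Put $u=u[\mu]$, $v=u[\mu_1]$ and $z=u-v\ge0$. It suffices to show that $\|u^2-v^2\|_1\le(2+\log n)/n$. Define

$$
\ell=1-\tfrac12\log(2hu^2),\qquad\psi=u\,\ell.
$$

By (3.5), $\ell\ge1$. By (3.4), $u(X_1)^2\ge(2nh)^{-1}$, so $\ell(X_1)\le1+\frac12\log n$. Outside the range of the data $u$ is a decaying exponential, so $\psi\in H^1$. From $\psi'=(\ell-1)u'$ and (3.2),

$$
-h^2\psi''+\psi=u+(\ell-1)\frac{\mu}{u}+h^2\frac{(u')^2}{u}\ge u.
$$

Multiply by $z$, integrate by parts, and use $v\le u$. This gives

$$
\int zu\le\int h^2z'\psi'+z\psi=\int\psi\Big(\frac{d\mu}{u}-\frac{d\mu_1}{v}\Big)\le\int\ell\,d(\mu-\mu_1)=\frac{\ell(X_1)}n.
$$

Since $0\le u^2-v^2\le2zu$, part (a) follows.

(b) Normalizing two nonnegative functions with integrals at least $\frac12$ multiplies their $L^1$ distance by at most 4. So one observation changes either $L^1$ error by at most $\Delta=8(2+\log n)/n$. As Devroye (1991) does for kernel estimators, we apply the inequality of McDiarmid (1989): if changing one of $n$ independent variables changes $Y$ by at most $\Delta$, then

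$$
\mathbb P\big(|Y-\mathbb EY|>s\big)\le2\exp\big(-2s^2/(n\Delta^2)\big).\tag{4.2}
$$

For uniformity in $h$, let $h<k$ and $z=u_{nh}-u_{nk}$. Subtract the two Euler equations and test with $z$. The term containing $dF_n$ is nonpositive, and by (3.5),

$$
k^2\|z'\|_2^2+\|z\|_2^2\le(k^2-h^2)\|u_{nh}'\|_2\|z'\|_2\le(k/h-h/k)\,k\|z'\|_2.
$$

Therefore $\|f_{nh}-f_{nk}\|_1\le2\|z\|_2\le4(k/h-1)$. It is thus enough to consider a geometric grid in $[n^{-3},n]$ with ratio $1+1/n$, which has $\mathcal O(n\log n)$ points. Now (4.2) with $s=c\,n^{-1/2}(\log n)^{3/2}$ for a large $c$, and the Borel–Cantelli lemma, prove the first claim.

Both $L^1$ errors are at least $\frac32-2\int\varphi_{nh}\wedge f_o$. For $h>n$ we have $\varphi_{nh}\le1/n$ by (3.5). For $h<n^{-3}$, the bound $\varphi_{nh}\le2K_h*dF_n$ shows that all but $2e^{-n}$ of the mass of $\varphi_{nh}$ lies within $n^{-2}$ of the observations, that is, in a set of measure at most $2/n$. In both cases $\int\varphi_{nh}\wedge f_o\to0$, uniformly in $h$ and in the sample. □

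## 5. Proof of the linearization theorem

Theorem 3.6 of Eggermont and LaRiccia (1999) bounds $u_{nh}-u_h$ by a Hellinger distance over the whole line. That is too large for us when the tails are arbitrary, so we need a pointwise version. The proof is theirs, which builds on Klonias (1982), with an exponential weight inserted and a slightly different $\vartheta$. Let $T(x)=(2/h)e^{-2x/h}$ for $x>0$, and $T(x)=0$ otherwise.

**LEMMA 5.1.** *Let $\mu_1,\mu_2$ be probability measures, $u_i=u[\mu_i]$, $z=u_1-u_2$, and*

$$
\chi=\frac{(T*\mu_1-T*\mu_2)^2}{T*\mu_1+T*\mu_2}.
$$

*Then $S_h*\{h^2(z')^2+z^2\}\le272\,S_h*\chi$ everywhere.*

**PROOF.** Fix $x$, and let $\omega=S_h(x-\cdot)$ and $E=\int\omega\,\{h^2(z')^2+z^2\}$. The function $\vartheta=2z/(u_1+u_2)$ satisfies $z/u_1\le\vartheta\le z/u_2$. Test the difference of the Euler equations with $\omega z$. Since $h|\omega'|\le\omega$,

$$
\tfrac12E\le\int\omega z\Big(\frac{d\mu_1}{u_1}-\frac{d\mu_2}{u_2}\Big)\le\int\omega\vartheta\,d(\mu_1-\mu_2)=\int\big\{\omega\vartheta-\tfrac h2(\omega\vartheta)'\big\}\,T*(\mu_1-\mu_2).
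$$

The last step uses $T+\frac h2T'=\delta_0$. From $h|u_i'|\le u_i$ we get

$$
\big|\omega\vartheta-\tfrac h2(\omega\vartheta)'\big|\le\omega\,\frac{4|z|+h|z'|}{u_1+u_2},
$$

and (3.4) gives $(u_1+u_2)^2\ge\frac14T*(\mu_1+\mu_2)$. By Cauchy–Schwarz, $\frac12E\le2\,(17E)^{1/2}(\int\omega\chi)^{1/2}$. □

**PROOF OF THEOREM 3.7.** (a) Take $\mu_1=dF_n$ and $\mu_2=dF_o$, and put $D=S_h*(hz')^2$ and $q=S_h*(hu_h')^2$. By (3.3), $\rho_{nh}=-h^2K_h*\{2u_h'z'+(z')^2\}$. As $K_h\le\sqrt2S_h$, it follows that pointwise

$$
\mathbb E|\rho_{nh}|\le c\,\big\{\mathbb ED+(q\,\mathbb ED)^{1/2}\big\}.\tag{5.2}
$$

The variance of $T*dF_n$ is at most $2(nh)^{-1}\,T*f_o$, so $\mathbb E\chi\le2(nh)^{-1}$. Also $\mathbb E\chi\le2\,T*f_o$, and $(hu_h')^2\le f_h\le K_h*f_o$. Since $T\le4S_h$ and $S_h*S_h\le2S_{2h}$, Lemma 5.1 yields

$$
\mathbb ED\le c\min\{(nh)^{-1},\,S_{2h}*f_o\},\qquad q\le c\,S_{2h}*f_o.\tag{5.3}
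$$

Integrating (5.2) over $I$, with $\int q=h^2\|u_h'\|_2^2$, gives the stated inequality.

Next let $g$ be a pdf with compact support and Lipschitz square root. By Theorem 3.5(a) of Eggermont and LaRiccia (1999), $\|u[g]'\|_2\le\|(g^{1/2})'\|_2$ for all $h$. Apply Lemma 5.1 to $f_o$ and $g$ and integrate over $x$. Since $\chi\le|T*(f_o-g)|$, we get $\limsup_{h\to0}h^2\|u_h'\|_2^2\le272\,\|f_o-g\|_1$. The right side can be made arbitrarily small.

(b) By (5.2), (5.3) and a variance bound for $N_{nh}$,

$$
(nh)^{1/2}\big\{\mathbb E|N_{nh}|+\mathbb E|\rho_{nh}|\big\}\le c\,(S_{2h}*f_o)^{1/2}.
$$

Let $w_j$ be the $j$th term of (2.11). For $h\le\frac12$ the right side is at most the integrable function

$$
G(x)=c\sum_jw_j\exp\big(-\tfrac12\operatorname{dist}(x,[j,j+1])\big).
$$

Using (a) on a large interval and $G$ outside it, we find $\mathbb E\|\rho_{nh}\|_1=o((nh)^{-1/2})$. Because $\int N_{nh}=0$, we have $m_{nh}=m_h+\int\rho_{nh}$, whence

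$$
m_h(\varphi_{nh}-\varphi_h)=N_{nh}+\rho_{nh}-\varphi_{nh}\int\rho_{nh}.
$$

Finally, $m_h=1-h^2\|u_h'\|_2^2\to1$ and $\mathbb E\|N_{nh}\|_1=\mathcal O((nh)^{-1/2})$. □

We add a standard fact. Let $h\to0$ and $nh\to\infty$, and let $x$ be a Lebesgue point of $f_o$. Then $(nh)^{1/2}N_{nh}(x)$ is a sum of independent centered terms bounded by $c(nh)^{-1/2}$, and its variance tends to $\sigma^2f_o(x)$. By the central limit theorem and uniform integrability,

$$
\mathbb E\big|(nh)^{1/2}N_{nh}(x)+y\big|\to\mathbb E|\sigma w(x)\xi+y|\qquad\text{for all }y\in\mathbb R.\tag{5.4}
$$

## 6. Proof of the bias theorem

(a) The function $w$ belongs to $H^1$, has Lipschitz constant less than 1, and satisfies

$$
w''+w=\nu\overset{\rm def}=\sum_{a\in\mathcal A}\nu_a\delta_a,\qquad\nu_a=|w'(a-)|+|w'(a+)|.
$$

The total mass $|\nu|=2(2/\pi)^{1/2}\sum\sqrt{p_j}$ is finite, and $\mathcal A$ has no finite accumulation point. Put $v=(1+h^2)^{1/2}u_h$ and $z=v-w$. Then $-h^2v''+v=(1+h^2)w^2/v$, and subtraction gives

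$$
-h^2z''+z+(1+h^2)\frac wv\,z=h^2\nu.\tag{6.1}
$$

The right side is carried by the ends of the arches, which is why there is no bias of order $h^2$. Testing (6.1) with $(-z-\varepsilon)_+$ shows that $z\ge0$. Dropping the third term then gives

$$
0\le z\le h^2S_h*\nu\le\tfrac12h|\nu|.\tag{6.2}
$$

Define $d_h=h^{-3}(v^2-f_o)=h^{-3}(2w+z)z$. The formula for $\varphi_h-f_o$ follows from $\varphi_h=v^2/\|v\|_2^2$. Since $w(x)\le|x-a|$ for every $a\in\mathcal A$, (6.2) implies

$$
0\le d_h(x)\le\sum_{a\in\mathcal A}\nu_a\,h^{-1}Q\big((x-a)/h\big),\qquad Q(t)=\big(2|t|+\tfrac12|\nu|\big)S_1(t).\tag{6.3}
$$

So $B_h\le|\nu|\,\|Q\|_1$, and $d_h(x)\to0$ for $x\notin\mathcal A$.

Fix $a\in\mathcal A$, and let $W_h(t)=h^{-1}w(a+ht)$ and $Z_h(t)=h^{-1}z(a+ht)$. Then $W_h$ converges locally uniformly to the function $W$ in (2.5), with $r=|w'(a-)|$ and $s=|w'(a+)|$. On any bounded interval, for small $h$, equation (6.1) reads

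$$
-Z_h''+Z_h+(1+h^2)\frac{W_hZ_h}{W_h+Z_h}=\nu_a\delta_0.
$$

By (6.2), the $Z_h$ are uniformly bounded and $\limsup Z_h(t)\le\nu_aS_1(t)$. The equation then bounds $Z_h''+\nu_a\delta_0$, so the $Z_h$ are locally equicontinuous, and every limit point solves (2.5).

The solution of (2.5) is unique. Indeed, $WZ/(W+Z)$ is nondecreasing in $Z$, so we may test the difference of two solutions with $(Z_1-Z_2-\varepsilon)_+$ as in Section 4. Hence $Z_h\to Z$ locally uniformly. Up to a common factor, every pair $(r,s)$ arises from one or two arches, so this also proves existence for (2.5). For each $M$ we now have

$$
\int_{a-Mh}^{a+Mh}d_h\to\int_{-M}^M(2W+Z)Z.
$$

Let $\mathcal A_1\subset\mathcal A$ be finite. By (6.3), the integral of $d_h$ outside the intervals $[a-Mh,a+Mh]$, $a\in\mathcal A_1$, is at most

$$
|\nu|\int_{|t|>M}Q+\|Q\|_1\,\nu(\mathcal A\setminus\mathcal A_1).
$$

Let $h\to0$, then $M\to\infty$, then $\mathcal A_1\uparrow\mathcal A$. This shows that $B_h\to B(f_o)<\infty$.

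Finally, $1+h^3B_h=(1+h^2)\|u[f_o]\|_2^2$. Monotonicity and (4.1), applied to the partial sums of (2.4), give $\|u[f_o]\|_2^2\ge\|u[f_*]\|_2^2$. Hence $B(f_o)\ge B(f_*)$.

(b) Let $y=h^{-2}(u_h-w)$. As in Section 5 of Eggermont and LaRiccia (1999), testing (3.2) with $u_h-w$ gives

$$
h^2\|y'\|_2^2+\|y\|_2^2+\int\frac w{u_h}\,y^2=\int w''y.\tag{6.4}
$$

Thus $\|y\|_2$ and $h\|y'\|_2$ are bounded, and $u_h\to w$ in $H^1$ and uniformly. In the sense of distributions,

$$
h^{-2}(f_h-f_o)=(u_h+w)\,y=u_hu_h''=\tfrac12(u_h^2)''-(u_h')^2\to ww''.
$$

It follows that $y\to\frac12w''$ weakly in $L^2(\{w>0\})$. Since $w''=0$ a.e. on $\{w=0\}$, the right side of (6.4) tends to $\frac12\|w''\|_2^2$.

On compact subsets of $\{w>0\}$ we have $w/u_h\to1$ uniformly. By weak lower semicontinuity, the third term in (6.4) therefore has lower limit at least $\frac14\|w''\|_2^2$. So $\limsup\|y\|_2^2\le\frac14\|w''\|_2^2$, and expanding the square shows that $\|y-\frac12w''\|_2\to0$.

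Consequently $h^{-2}(f_h-f_o)\to ww''$ in $L^1$. Integration gives $m_h=1-h^2\|w'\|_2^2+o(h^2)$, and (b) follows. □

## 7. Lower bounds for arbitrary densities

The next lemma says that only cosine trains can be approximated by densities for which (1.4) is small. Note that $w$ is not assumed to be continuous, and the $\lambda_n$ are not assumed to be bounded. This is needed for densities with infinite Fisher information.

**LEMMA 7.1.** *Let $\lambda_n\ge0$, and let $v_n$ be positive functions with locally integrable second derivatives. Suppose that*

$$
v_n\to w\ \text{ in }L^2_{\rm loc},\qquad r_n\overset{\rm def}=v_n(v_n''+\lambda_nv_n)\to0\ \text{ in }L^1_{\rm loc}.
$$

*Then $f_o=w^2$ is a cosine train, and $\lambda_n$ does not tend to 0.*

**PROOF.** For smooth $\zeta$ with compact support,

$$
\int\zeta\,(v_n')^2=\int(\lambda_n\zeta+\tfrac12\zeta'')\,v_n^2-\int\zeta\,r_n.
$$

So for every bounded interval $I$,

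$$
\int_I(v_n')^2=\mathcal O(1+\lambda_n).\tag{7.2}
$$

Suppose that $\lambda_n\to\infty$ along a subsequence. Choose a bounded set $A$ of positive measure on which $w$ is bounded away from 0 and $\infty$. For $x\in A$ let $V(t)=V_{n,x}(t)=v_n(x+\lambda_n^{-1/2}t)$, and put

$$
P_n(x)=\int_0^1(V')^2\,dt,\qquad Q_n(x)=\int_0^1\big\{|V-w(x)|^2+V\,|V''+V|\big\}\,dt.
$$

By Fubini's theorem and (7.2), $\int_AP_n=\mathcal O(1)$. By the hypotheses and the continuity of translation in $L^2$, $\int_AQ_n\to0$. Markov's inequality provides points $x_n\in A$ with $P_n(x_n)=\mathcal O(1)$ and $Q_n(x_n)\to0$, and we may assume that $w(x_n)\to\gamma\in(0,\infty)$.

The functions $V_n=V_{n,x_n}$ are bounded in $H^1(0,1)$ and tend to $\gamma$ in $L^2(0,1)$, hence uniformly. Then $Q_n(x_n)\to0$ forces $V_n''+V_n\to0$ in $L^1(0,1)$. But $V_n''+V_n\to\gamma$ in the sense of distributions, a contradiction.

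Thus $\lambda_n$ is bounded, and we may assume that $\lambda_n\to\lambda$. By (7.2), $w$ has a continuous version, to which $v_n$ converges locally uniformly. On each component of $\{w>0\}$ we obtain $w''+\lambda w=0$, and $w$ vanishes at the finite endpoints. No positive, square integrable affine function does this, so $\lambda>0$. Each component then has length $\pi\lambda^{-1/2}$ and carries one arch of a sine. □

**PROOF OF THEOREM 3.9.** (a) Let $nh\le M$, and let $x$ be a Lebesgue point with $f_o(x)>0$. Let $E_n$ be the event that no observation falls within $3h$ of $x$. Then

$$
\liminf\mathbb P(E_n)\ge e^{-6Mf_o(x)},\qquad\mathbb E[K_h*dF_n(x)\mid E_n]\to e^{-3\sqrt2}f_o(x).
$$

Since $\varphi_{nh}\le2K_h*dF_n$, it follows that

$$
\liminf\mathbb E|\varphi_{nh}(x)-f_o(x)|\ge\tfrac12f_o(x)\,e^{-6Mf_o(x)}.
$$

Now apply Fatou's lemma.

(b) Let $m=\mathbb E\,m_{nh}$. By Theorem 3.6(a) and (4.2),

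$$
\mathbb E|m_{nh}-m|=\mathcal O(n^{-1/2}\log n)=o\big((nh)^{-1/2}\big).
$$

For every bounded interval $I$,

$$
\|\varphi_{nh}-f_o\|_1\ge\|f_{nh}-m_{nh}f_o\|_1\ge\int_I|N_{nh}+f_h-mf_o|-\int_I|\rho_{nh}|-|m_{nh}-m|.
$$

By Theorem 3.7(a), $\mathbb E\int_I|\rho_{nh}|=o((nh)^{-1/2})$. For a centered variable $Y$ and a constant $y$, the quantity $\mathbb E|Y+y|$ is at least $|y|$ and at least $\mathbb E|Y|-|y|$, hence at least $\frac12\mathbb E|Y|$. So (5.4) and Fatou's lemma give

$$
\liminf\,(nh)^{1/2}R_n(h)\ge(2\pi)^{-1/2}\sigma\int_Iw.
$$

Let $I$ increase to $\mathbb R$.

(c) Since $\varphi_{nh}\le1/h$ and $R_n(h)\to0$, the sequence $h$ is bounded. So $(nh)^{-1/2}$ and $(nh)^{-1}$ are both $o(h^2)$. With $m$ as above,

$$
\mathbb E[f_{nh}-m_{nh}f_o]=f_h-mf_o+\mathbb E\rho_{nh}.
$$

By Theorem 3.7(a) and (3.5), on every bounded interval $I$,

$$
\int_I|f_h-mf_o|\le R_n(h)+\mathbb E\int_I|\rho_{nh}|=o(h^2).
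$$

Put $v_n=m^{-1/2}u_h$ and $\lambda_n=(1-m)/(mh^2)$. The Euler equation reads $f_o=m(v_n^2-h^2v_nv_n'')$, that is,

$$
v_n^2-f_o=mh^2\,v_n(v_n''+\lambda_nv_n).
$$

The left side is $o(h^2)$ in $L^1_{\rm loc}$. As $\frac12\le m\le1$ and $(v_n-w)^2\le|v_n^2-f_o|$, Lemma 7.1 applies.

For $R_n^-$, part (a) is unchanged because $f_{nh}\le\varphi_{nh}$. In (b) and (c), replace $m_{nh}$ and $m$ by 1. In (c) this makes $\lambda_n=0$, which Lemma 7.1 excludes. □

For cosine trains there is one more obstruction, and it holds for every sample. The estimator cannot change by more than a fixed factor over a distance $h$, whereas $f_o$ has a double zero.

**LEMMA 7.3.** *If $f_o$ is the cosine train (2.4) and $\gamma^2=2p_1/\pi$, then for all $n$, $h$ and all samples,*

$$
\|\varphi_{nh}-f_o\|_1\ge2^{-12}\gamma^2(1\wedge h)^3.
$$

**PROOF.** Let $k=1\wedge h$. For $0\le t\le1$ put $\Phi(t)=(\gamma k)^{-2}\varphi_{nh}(a_1+kt)$ and $g(t)=(\gamma k)^{-2}f_o(a_1+kt)$. Then $\frac12t^2\le g(t)\le t^2$, and $h|u_{nh}'|\le u_{nh}$ gives $\max\Phi\le e^2\min\Phi$. If $\max\Phi\le2^{-4}$, then $g-\Phi\ge2^{-4}$ on $[\frac12,1]$. Otherwise $\Phi\ge2^{-7}$, and $\Phi-g\ge2^{-8}$ on $[0,2^{-4}]$. In either case $\int_0^1|\Phi-g|\ge2^{-12}$. □

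## 8. Putting the pieces together: proofs of the main theorems

Since $n^{-1/2}(\log n)^{3/2}=o(n^{-3/7})$, Theorem 3.6(b) shows that it suffices to prove the theorems for expected errors. Choose deterministic $h_n$ with $R_n(h_n)\le\inf_hR_n(h)+1/n$.

**PROOF OF THEOREMS 2.9 AND 2.10.** Suppose that $R_n(h_n)=o(n^{-2/5})$ along a subsequence. By Theorem 3.9(a), $nh_n\to\infty$ along it. By part (b), $nh_n^5$ cannot stay bounded along any further subsequence, so $nh_n^5\to\infty$. Then $R_n(h_n)=o(1\wedge h_n^2)$, and by part (c), $f_o$ is a cosine train. The same argument for $R_n^-$ ends in a contradiction for every $f_o$. □

**PROOF OF THEOREM 2.8.** If $f_o$ is not a cosine train, the limit is $\infty$ by Theorem 2.9. So let $f_o$ be a cosine train.

Suppose that $n^{3/7}R_n(h_n)$ is bounded along a subsequence. By Lemma 7.3, so is $t_n=n^{1/7}h_n$. By Theorem 3.9(a) and (b), along this subsequence,

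$$
\liminf\ t_n^{1/2}\,n^{3/7}R_n(h_n)\ge(2\pi)^{-1/2}\sigma\|w\|_1.
$$

Hence $t_n$ is also bounded away from 0, and $\|w\|_1<\infty$, which means that $\sum\sqrt{p_j}<\infty$. In particular, the limit is $\infty$ when this series diverges.

Assume now that it converges, so that (2.11) holds. Let $h$ be any deterministic sequence with $n^{1/7}h\to t\in(0,\infty)$. By Theorems 3.7(b) and 3.8(a),

$$
n^{3/7}R_n(h)=\mathbb E\|Y_n+t^3d_h\|_1+o(1),\qquad Y_n=t^{-1/2}(nh)^{1/2}N_{nh}-Bt^3f_o.
$$

The functions $\mathbb E|Y_n(x)|$ are dominated by the integrable function $G_1=t^{-1/2}G+Bt^3f_o$. By (5.4) and the symmetry of $\xi$, we get $\mathbb E\|Y_n\|_1\to\Psi(\sigma t^{-1/2},Bt^3f_o)$.

The term $d_h$ splits off, as in Brezis and Lieb (1983). Since $\big||y+d|-|y|-d\big|\le2(|y|\wedge d)$ for $d\ge0$,

$$
\big|\,\mathbb E\|Y_n+t^3d_h\|_1-\mathbb E\|Y_n\|_1-t^3B_h\big|\le2\int G_1\wedge(t^3d_h)\to0,
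$$

by dominated convergence. Therefore

$$
n^{3/7}R_n(h)\to Bt^3+\Psi(\sigma t^{-1/2},Bt^3f_o).\tag{8.1}
$$

The right side is continuous in $t$. It tends to $\infty$ at both ends of $(0,\infty)$, because $B\ge B(f_*)>0$, and so it has a minimum. Taking a minimizing $t$ gives $\limsup n^{3/7}R_n(h_n)\le\Gamma(f_o)$. By the second paragraph, $t_n$ then stays in a compact subset of $(0,\infty)$. Applying (8.1) along its convergent subsequences gives $\liminf n^{3/7}R_n(h_n)\ge\Gamma(f_o)$.

To compare cosine trains with each other, note that

$$
\Psi(s,yf_o)=\sum_jp_j\int_0^\pi\mathbb E\big|s\,p_j^{-1/2}f_*^{1/2}\,\xi+yf_*\big|.
$$

The function $\mathbb E|s\xi+y|$ is strictly increasing in $s>0$ and nondecreasing in $y\ge0$, and $B(f_o)\ge B(f_*)$. So for every $t$, the right side of (8.1) for $f_o$ is at least that for $f_*$, and strictly larger if there is more than one arch. Taking $t$ optimal for $f_o$ proves $\Gamma(f_o)\ge\Gamma_*$ and settles the case of equality.

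It remains to estimate $\Gamma_*$. We have $B(f_*)=4\beta_o/\pi$, where $\beta_o=\beta(0,1)$. The corresponding solution of (2.5) satisfies $-Z''+Z\le\delta_0\le-Z''+2Z$, so that

$$
2^{-3/2}e^{-\sqrt2|t|}\le Z(t)\le\tfrac12e^{-|t|},\qquad 5\cdot2^{-7/2}\le\beta_o\le\tfrac54.
$$

For $f_*$ and $y\ge0$ we also have $4s/\pi\le\Psi(s,yf_*)\le4s/\pi+y$. Minimizing over $t$ gives

$$
C\,\beta_o^{1/7}\le\Gamma_*\le C\,(2\beta_o)^{1/7},\qquad C=\frac{28}{\pi}\Big(\frac\sigma6\Big)^{6/7}=1.228\ldots,
$$

and hence $1.09<\Gamma_*<1.41$. □

**PROOF OF THEOREM 2.12.** Let $n^{1/5}h\to t\in(0,\infty)$. Theorems 3.7(b) and 3.8(b), together with (5.4) and dominated convergence, give

$$
n^{2/5}R_n(h)\to\Psi(\sigma t^{-1/2},t^2b).\tag{8.2}
$$

In particular $R_n(h_n)=\mathcal O(n^{-2/5})$. Theorem 3.9(a) and (b) then exclude subsequences with $nh_n^5\to0$. Since $w'$ is continuous, $f_o$ is not a cosine train, so part (c) excludes subsequences with $nh_n^5\to\infty$. The result follows from (8.2) as before. □

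## 9. Two examples

First, the advantage at the raised cosine carries over to nearby smooth densities. Let $w$ be the convolution of $f_*^{1/2}$ with a $C^\infty$ pdf supported in $[-\varepsilon,\varepsilon]$, normalized in $L^2$. Then $w''+w$ is nonnegative, has bounded integral, and is supported within $\varepsilon$ of $\{0,\pi\}$, where $w=\mathcal O(\varepsilon)$. Hence

$$
1-\|w'\|_2^2=\|w(w''+w)\|_1=\mathcal O(\varepsilon),
$$

and $\|b\|_1=\mathcal O(\varepsilon)$. The limit in Theorem 2.12 is therefore $\mathcal O(\varepsilon^{1/5})$. So the positive constant in Theorem 2.9, unlike that of Devroye and Penrod, is not bounded away from zero, even over $C^\infty$ densities with compact support.

Second, let $f_o$ be the standard normal density. Then $w''=(\frac14x^2-\frac12)w$ and $\|w'\|_2^2=\frac14$, so that

$$
b=\tfrac14(x^2-1)f_o=\tfrac14f_o''.
$$

The kernel estimator $K_h*dF_n$ has leading bias $\frac12h^2f_o''$. Thus, to first order, Good's estimator has the same random part as this kernel estimator and exactly half its bias.

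Now let $A$ be a bounded, even pdf with exponentially decaying tails, and let $\kappa=\frac12\int x^2A(x)\,dx$. For the kernel estimator with kernel $A$ and window $tn^{-1/5}$, the expected $L^1$ error times $n^{2/5}$ tends to $\Psi(s\,t^{-1/2},\kappa t^2f_o'')$, with $s=\|A\|_2$. This is the expansion of Devroye and Györfi (1985) and Hall and Wand (1988); for the normal density it follows in the same way as (8.2). By homogeneity, the minimum over $t$ is proportional to $(\kappa s^4)^{1/5}$.

The value of $\kappa s^4$ is $1/32$ for Good's estimator, $1/16$ for the two-sided exponential kernel, and $9/250$ for the Epanechnikov kernel. The last is the smallest value for any nonnegative kernel [Epanechnikov (1969)]. Table 1 sets the resulting limits beside the simulations of Eggermont and LaRiccia (1999). The ordering that they observed at the normal density for $n=100$ is the true asymptotic ordering.

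**TABLE 1.** *Ratio of the optimal $L^1$ error of Good's estimator to that of a kernel estimator, at the normal density*

| Kernel | Limit as $n\to\infty$ | $n=100$, from Table 1 of Eggermont and LaRiccia (1999) |
|---|---|---|
| two-sided exponential | $2^{-1/5}\approx0.871$ | $0.121/0.145\approx0.83$ |
| Epanechnikov | $(125/144)^{1/5}\approx0.972$ | $0.121/0.129\approx0.94$ |
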